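# Inferring Causality from Smoothed Time Series: Loss of Direction and a Quadratic Law for the Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural time series are commonly smoothed before a causal graph is inferred from them. The CITS algorithm of Biswas, Sripada and Mukherjee is justified for finely sampled Markovian series, but is applied to spike counts smoothed by a Gaussian kernel. We ask what fine sampling does when the kernel is held fixed, so that its width $b$ in samples is large. We show that CITS with partial correlations then returns an undirected subgraph of the associative connectome, simultaneously for all window lengths. We next replace its search by conditional Granger causality with $n$ lags and find the exact scaling limit. If $n/b^2\to s\in(0,\infty)$, the analysis behaves like an infinite-order analysis of a process whose spectrum has been folded by an explicit rational map. For every stable linear network, folding makes each connected component strongly connected, and generically complete. For almost every linear network with an edge outside all feedback loops, false edges become negligible if and only if $n/b^2\to\infty$. Halving the bin width therefore doubles the duration of the past that must be used.

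## 1 Introduction

A central aim of neural connectomics is to learn which neurons influence which others. The result is a directed graph called the causal functional connectome (CFC). Its directions distinguish it from the associative functional connectome (AFC), which records dependence between simultaneous activities.

Biswas, Sripada and Mukherjee [1] represent the CFC by the Rolled Graph of a Markovian structural causal model (SCM) without concurrent effects; see also the later version [2]. Their Causal Inference in Time Series (CITS) algorithm recovers this graph from conditional independences in a window of $2\tau$ lags, where $\tau$ is the Markov order. They justify the absence of concurrent effects by rapid sampling. In their application, however, the binned spikes are first smoothed by a Gaussian kernel. If the kernel has standard deviation $\sigma$ and the bins have width $\delta$, the kernel width in samples is $b=\sigma/\delta$. Rapid sampling is therefore also heavy smoothing. What does the algorithm return in this regime, and what window should replace $2\tau$?

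Existing theory does not settle this. Granger causality based on the infinite past is invariant under suitable invertible filters [3–6]. At finite order, filtering is observed to create false edges [7], which Barnett and Seth [4] attribute to an increase in model order. To our knowledge, neither the order required at a given bandwidth nor the graph obtained below that order has been determined. Section 4.1 reviews the closest work.

In this paper we determine both. We first solve a two-neuron circuit exactly, for every kernel. We then show that the output of CITS becomes symmetric, whatever window it uses. For the single test that conditions on the whole past window, we show that the critical number of lags is $b^2$, although the kernel itself extends over only about $b$ samples. We identify the limit at this scale for arbitrary networks and describe its graph. Finally, we evaluate the exact formula at the preprocessing parameters of [1].

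## 2 Results

### 2.1 Smoothed time series structural causal model

Let $X_t=(X_{1,t},\dots,X_{p,t})$ be a centered, weakly stationary process. Its spectral density $W$ is defined by
$$\Gamma(h)=\operatorname{cov}(X_{t+h},X_t)=\int z^{-h}W(z)\,dm(z),$$
where $m$ is the uniform probability measure on the unit circle. The main example is the linear SCM
$$X_t=\sum_{j=1}^{\tau_0}A_jX_{t-j}+\epsilon_t. \tag{1}$$
Here the noise is white with positive diagonal covariance $D$. We assume stability, meaning that $A(z)=I-\sum_jA_jz^j$ is invertible for $|z|\le1$. Then $W=A^{-1}D(A^{-1})^*$ on the circle. The Rolled Graph $G_R$ has the edge $u\to v$ when $A_{vu}(z)\not\equiv0$. Throughout, $u\ne v$ and self-loops are ignored.

The analyst sees
$$Y_t=\sum_{j\in\mathbb Z}k_jX_{t-j},\qquad k_j=e^{-j^2/(2b^2)}. \tag{2}$$
Its spectral density is $|K|^2W$, where $K(z)=\sum_jk_jz^j$. All regressions and partial correlations below are linear population quantities. The errors we describe therefore persist with unlimited data.

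**Definition 1.** For $1\le j\le\tau$, the *CITS score* is
$$Q(u,v;j,\tau)=\min_S\big|\operatorname{pcor}(Y_{u,t-j},Y_{v,t}\mid Y_S)\big|.$$
The minimum is over all subsets $S$ of $\{1,\dots,p\}\times\{t-2\tau,\dots,t\}$ that exclude the two tested nodes.

This is the search range of Algorithm 1 in [1]. With partial correlation tests at threshold $\gamma$, CITS keeps the edge $(u,t-j)\to(v,t)$ exactly when $Q>\gamma$. Fisher's transform only relabels the threshold.

**Definition 2.** For $1\le n\le\infty$, regress $Y_{v,t}$ on lags $1,\dots,n$ of all neurons, and then on the same lags of all neurons except $u$. Call the residual variances $\sigma^2_{\rm full}$ and $\sigma^2_{\rm red}$. The *window score* is
$$r_n^Y(u\to v)=\sqrt{1-\sigma^2_{\rm full}/\sigma^2_{\rm red}}.$$

Thus $-\log(1-r^2)$ is conditional Granger causality at order $n$. For the unsmoothed model (1) and any $n\ge\tau_0$, the score $r_n^X(u\to v)$ is positive exactly on the edges of $G_R$.

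### 2.2 An exactly solvable circuit

**Proposition 1.** Let $X_{1,t}=\epsilon_{1,t}$ and $X_{2,t}=cX_{1,t-1}+\epsilon_{2,t}$, with $c\ne0$ and unit noise variances. Smooth by any nonzero summable kernel, and let $\kappa_1,\kappa_2,\dots$ be the partial autocorrelations of smoothed white noise. For $1\le n<\infty$, put $x=c^2(1-\kappa_n^2)$. Then
$$r_n^Y(1\to2)=\sqrt{\frac{x}{1+x}},\qquad r_n^Y(2\to1)=|\kappa_{n+1}|\;r_n^Y(1\to2). \tag{3}$$
For the Gaussian kernel (2),
$$\sup_{n\ge1}\Big||\kappa_{n+1}|-e^{-(n+1)/(4b^2)}\Big|\to0\qquad\text{as }b\to\infty. \tag{4}$$

*Proof.* Write $Y_{2,t}=cY_{1,t-1}+E_t$. The series $Y_1$ and $E$ are uncorrelated and have the same autocovariance. Their common prediction variances of order $k$ satisfy $v_k=v_{k-1}(1-\kappa_k^2)$.

The $n$ lags of the two neurons span the same space as
$$Y_{1,t-1},\dots,Y_{1,t-n},\qquad E_{t-1},\dots,E_{t-n+1},\qquad cY_{1,t-n-1}+E_{t-n}.$$
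Let $\beta$ be the residual of the last variable on the others. Then
$$\operatorname{var}\beta=c^2v_n+v_{n-1}=v_{n-1}(1+x),\qquad \operatorname{cov}(\beta,Y_{1,t})=c\kappa_{n+1}v_n,\qquad \operatorname{cov}(\beta,E_t)=\kappa_nv_{n-1}.$$
Adding neuron 2 therefore lowers the residual variance $v_n$ of $Y_{1,t}$ by $v_n\kappa_{n+1}^2x/(1+x)$.

The residual variance of $Y_{2,t}$ on its own lags is $(1+c^2)v_n$. On the lags of both neurons it is
$$v_{n-1}\Big(1-\frac{\kappa_n^2}{1+x}\Big)=\frac{(1+c^2)v_n}{1+x}.$$
This proves (3). The limit (4) is proved in Appendix A.3. ∎

The ratio of the false score to the true one does not depend on the weight. If the window covers any fixed number of kernel widths, this ratio tends to one.

### 2.3 Output of the CITS algorithm under fine sampling

CITS searches over many conditioning sets, so one might hope that one of them removes the reversed edge. To describe finer sampling of a fixed system, we measure time in units of $\sigma$ and allow $X$ to depend on $b$.

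**Assumption 1.** After rescaling $X$ by a constant depending on $b$, its spectral densities $W_b$ are uniformly bounded and positive definite almost everywhere. For almost every real $\lambda$, the matrix $W_b(e^{i\lambda/b})$ converges to a positive definite matrix $\Omega(\lambda)$.

This holds for a fixed model (1), with $\Omega=W(1)$. It also holds for counts, in bins of width $1/b$, of stationary spike trains with a bounded, positive definite spectral density $\Omega$. In that case $W_b(e^{i\lambda/b})$ is proportional to a convex combination of the matrices $\Omega(\lambda+2\pi bl)$, $l\in\mathbb Z$, and the weight of $l=0$ tends to one. The dynamics need not be linear.

Let $P_{uv}$ be the partial correlation of $Y_{u,t}$ and $Y_{v,t}$ given all other neurons at time $t$. The AFC at threshold $\gamma$ joins $u$ and $v$ when $|P_{uv}|>\gamma$.

**Theorem 1.** Under Assumption 1, there are numbers $Q^*_{uv}(\tau)$ and a constant $C$ such that
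$$\sup_{\tau\ge1}\ \max_{1\le j\le\tau}\big|Q(u,v;j,\tau)-Q^*_{uv}(\tau)\big|\to0\qquad\text{as }b\to\infty,$$
and
$$Q^*_{uv}(\tau)=Q^*_{vu}(\tau)\le\min\Big\{\lim_{b\to\infty}|P_{uv}|,\ C/\sqrt\tau\Big\}.$$
Fix any $\gamma>0$ different from all the $Q^*_{uv}(\tau)$. For all large $b$, simultaneously for all $\tau$, the Rolled Graph returned by CITS is symmetric and is contained in the AFC at threshold $\gamma$. Each retained edge is retained at every lag $1,\dots,\tau$.

The next example shows that the limiting scores can be positive when the true influence runs one way. It is a linear two-neuron analogue of the continuous time network simulated in [1], discretized with step $1/b$.

**Proposition 2.** For $b>1$ and unit noise variances, let
$$X_{1,t}=(1-b^{-1})X_{1,t-1}+\epsilon_{1,t},\qquad X_{2,t}=(1-b^{-1})X_{2,t-1}+cb^{-1}X_{1,t-1}+\epsilon_{2,t}.$$
Then Assumption 1 holds. For each $\tau$, we have $Q^*_{12}(\tau)>0$ for all but finitely many $c$.

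For such $c$ and all large $b$, small thresholds give both $1\to2$ and $2\to1$, and large thresholds give neither. The proofs are in Appendices A.1 and A.2.

### 2.4 Scaling limit of the window score

We now drop the search over subsets, keep $X$ fixed, and let the window grow with $b$.

**Definition 3.** For $0<\rho\le1$, put
$$R_\rho(\zeta)=\frac{\zeta(1+\rho\zeta)}{\zeta+\rho}.$$
The *folded process* $Z^\rho$ is the stationary Gaussian process with spectral density $W\circ R_\rho$.

For $\rho=1$ the map is the identity. For $\rho<1$ and $|\zeta|=1$, we have $R_\rho(\zeta)=\exp(2i\arg(1+\rho\zeta))$. As $\zeta$ goes around the circle, its image runs along the arc of frequencies $|\omega|\le2\arcsin\rho$ and then runs back. Reversing frequency corresponds to reversing time, so the return trip reads the spectrum in the wrong temporal direction.

**Theorem 2.** Let $W$ be twice continuously differentiable and positive definite on the circle. Let $b\to\infty$, with integers $n=n_b\ge1$.

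(a) If $n/b^2\to s\in(0,\infty]$, then
$$r_n^Y(u\to v)\longrightarrow r_\infty^{Z^\rho}(u\to v),\qquad \rho=\sqrt{1-e^{-s/2}}.$$

(b) Put $\Sigma=\sum_h\Gamma(h)$ and $\Delta=\sum_hh\Gamma(h)$. If $n/b^2\to0$, then
$$r_n^Y(u\to v)=\sqrt{\frac{n}{2b^2}}\left(\frac{|(\Delta\Sigma^{-1})_{vu}|}{\sqrt{\Sigma_{vv}(\Sigma^{-1})_{uu}}}+o(1)\right).$$

The proof is in Appendix A.3. Time reversal fixes $\Sigma$ and changes the sign of the antisymmetric matrix $\Delta$. The leading term in (b) is therefore the same for a process and its time reversal. For two neurons, the constant equals $|\Delta_{12}|/\sqrt{\det\Sigma}$ in both directions.

### 2.5 The Rolled Graph of the folded process

For model (1), let $G_\rho$ have the edge $u\to v$ when $r_\infty^{Z^\rho}(u\to v)>0$. Then $G_1=G_R$. Connected components of $G_R$ are defined by ignoring directions.

**Theorem 3.**

(a) For every stable model (1) and every $0<\rho<1$, each connected component of $G_R$ is strongly connected in $G_\rho$. There are no edges of $G_\rho$ between different components.

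(b) Fix $D$ and the set of lagged edges. For Lebesgue-almost every pair consisting of a stable choice of edge weights and $\rho\in(0,1)$, the graph $G_\rho$ has both edges between every two neurons in the same component.

Part (a) needs no faithfulness or genericity assumption. Its proof, in Appendix A.4, shows that one-way influence in the folded process would require a nonconstant rational function without poles.

Suppose now that some edge of $G_R$ lies on no directed cycle. Let $U$ consist of its tail and all ancestors of that tail, and let $V$ be the remaining neurons. There are edges from $U$ to $V$ and none from $V$ to $U$. The transfer function across this cut is
$$H(z)=-A_{VV}(z)^{-1}A_{VU}(z)=\sum_{k\ge1}H_kz^k.$$
We use the condition $H'(1)=\sum_kkH_k\ne0$. It holds whenever all edge weights are positive. Since $H'(1)$ is rational in the weights, it also holds for almost all weights.

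**Corollary 1.** In this setting, suppose $H'(1)\ne0$. Then, as $b\to\infty$,
$$\max_{u\to v\,\notin\,G_R}r_n^Y(u\to v)=o\Big(\max_{u\to v\,\in\,G_R}r_n^Y(u\to v)\Big)\quad\Longleftrightarrow\quad \frac n{b^2}\to\infty.$$
When $n/b^2\to\infty$, every sufficiently small fixed positive threshold recovers $G_R$ for all large $b$.

The proof is in Appendix A.5.

### 2.6 Application to neural connectomics

The Neuropixels analysis in [1] uses 10 ms bins and a bandwidth of 16 ms. Reading the bandwidth as a standard deviation gives $b=1.6$. At this value, the autocorrelations of smoothed white noise differ from $e^{-h^2/(4b^2)}$ by less than $10^{-10}$, which gives $|\kappa_2|\approx0.823$ and $|\kappa_3|\approx0.746$.

Take the circuit of Proposition 1 with $c=2$, a weight used in the simulations of [1], and $n=2$. The true edge has window score about $0.75$. The nonexistent reverse edge has window score about $0.56$. The effect is thus substantial even for modest smoothing.

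In physical units, the decay scale in (4) is $4b^2\delta=4\sigma^2/\delta$. With $\sigma=16$ ms, this is about 0.1 s for 10 ms bins and about 1 s for 1 ms bins.

## 3 Discussion

Fine sampling removes artificial concurrency, but a fixed Gaussian kernel turns it into a different obstacle. The exhaustive search of CITS loses direction at every window length. Conditioning on the whole past window recovers direction, at the cost of more than a constant multiple of $b^2$ lags.

Agreement between the estimated CFC and the AFC is cited in [1] in support of the method. By Theorem 1, containment in the AFC can be produced by smoothing alone, whatever the true graph. We have not reanalyzed those data, and the theorem is asymptotic. It also does not contradict the guarantees of [1], which assume that the analyzed series itself follows a finite-order SCM.

The quadratic cost depends on the shape of the kernel. For the two-sided exponential kernel $k_j=a^{|j|}$, with $0<a<1$, the function $|K|^2$ is proportional to $|1-az|^{-4}$. The smoothed model (1) then has the covariances of a linear SCM with polynomial $(1-az)^2A(z)$. Two extra lags make the window score positive exactly on $G_R$, at any bandwidth. This instance of the known filter invariance gives a simple remedy.

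Our results concern linear tests and do not cover the Hilbert–Schmidt version of CITS. The limit theorems use the untruncated Gaussian kernel, with no noise added after smoothing. Truncation or added noise changes the high-frequency spectrum and can change the limits. Identity (3) holds for truncated kernels as well.

## 4 Methods

### 4.1 Causal inference from filtered time series - Review

Filter invariance of Granger causality goes back to Geweke [3]. It was developed by Barnett and Seth [4], Solo [5], and Anderson, Deistler and Dufour [6]. Florin et al. [7] documented false edges after filtering. The closest earlier work is [4], from which we take the idea that increased model order reconciles these findings. Sensitivity to sampling is studied analytically in [8], and sensitivity to sampling rate and window length is examined in [9]. The endpoint $s=\infty$ of Theorem 2 agrees with classical invariance. The scale $b^2$, the limits at and below that scale, and the resulting graphs are the new contributions here.

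Several tools come from other work. Divided differences for very flat kernels are familiar from interpolation theory [10]. The polynomials of Lemma 2 are the Rogers–Szegő polynomials [11]. We pass to local limits of their recurrence coefficients, following the method of right limits used by Breuer and Duits [12] and by Duits and Kozhan [13]. The latter paper treats scalar Toeplitz determinants, including varying measures and limits supported on an arc. Transferring an orthogonality problem from an arc to the circle by a conformal map is also classical [14]. The proof of Theorem 3(a) uses Sims's characterization of noncausality by one-sided regression [15].

### 4.2 Mathematical properties of the Gaussian kernel

Let $\mu_b$ be the wrapped Gaussian probability measure on the circle, with $\int z^h\,d\mu_b=e^{-h^2/(4b^2)}$.

**Lemma 1.** For $b\ge1$ and $|\omega|\le\pi$,
$$K(e^{i\omega})=\sqrt{2\pi}\,b\,e^{-b^2\omega^2/2}\,\theta_b(\omega),\qquad 1\le\theta_b(\omega)\le1+3e^{-2\pi b^2(\pi-|\omega|)}.$$
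Moreover, $|K|^2dm$ is a constant multiple of $g_b\,d\mu_b$, where $1\le g_b\le\theta_b^2$.

*Proof.* Put $a_l=e^{-b^2(\omega-2\pi l)^2/2}$. Poisson summation gives $K=\sqrt{2\pi}\,b\sum_la_l$ and shows that the density of $\mu_b$ is proportional to $\sum_la_l^2$. Take $\theta_b=\sum_la_l/a_0$ and $g_b=(\sum_la_l)^2/\sum_la_l^2$. The bound follows by summing $a_l/a_0\le e^{-2\pi b^2(\pi|l|-|\omega|)}$ over $l\ne0$. ∎

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials of $\mu_b$ with positive leading coefficients. Their coefficients are real. We use the following known formula [11, Example 1.6.5 and Section 4.1].

**Lemma 2.** Put $\alpha_k=(-1)^ke^{-(k+1)/(4b^2)}$ for $k\ge-1$, and $\rho_k=\sqrt{1-\alpha_k^2}$. The matrix $M_{jk}=\int z\varphi_k\overline{\varphi_j}\,d\mu_b$ is
$$M_{jk}=\begin{cases}-\alpha_k\alpha_{j-1}\prod_{i=j}^{k-1}\rho_i,&0\le j\le k,\\ \rho_k,&j=k+1,\\ 0,&j\ge k+2.\end{cases}$$

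## A Proofs of the Main Results

### A.1 Proof of Theorem 1

**Divided differences.** Let $\xi_{d,l}$, for $1\le d\le p$ and $l\ge0$, be centered Gaussian variables with
$$\operatorname{cov}(\xi_{d,l},\xi_{d',l'})=\int_{\mathbb R}(i\lambda)^l\,\overline{(i\lambda)^{l'}}\;\Omega_{dd'}(\lambda)\,e^{-\lambda^2}d\lambda. \tag{5}$$
Every finite subfamily has a positive definite covariance matrix, because a nonzero vector polynomial vanishes at only finitely many points.

Fix distinct lags $j_0,\dots,j_l$. Form $l!$ times the divided difference of $Y_{d,t-j_0},\dots,Y_{d,t-j_l}$ at the nodes $j_0/b,\dots,j_l/b$. We call this a difference of order $l$.

By the Hermite–Genocchi formula, its transfer function at $z=e^{i\lambda/b}$ is $(i\lambda)^l$ times an average of $e^{i\lambda x}$ over points $x$ between the nodes. This has modulus at most $|\lambda|^l$ and converges to $(i\lambda)^l$. By Lemma 1, for $|\lambda|\le\pi b$,
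$$b^{-1}|K|^2\,dm=e^{-\lambda^2}\theta_b(\lambda/b)^2\,d\lambda.$$
Dominated convergence now shows that $b^{-1}$ times the covariance of any two differences converges to (5). The limit depends on their neurons and orders, but not on their lags.

**Fixed window.** Fix $\tau$, $j$ and $S$, and let $k_d$ be the number of nodes of neuron $d$ in $S$. List the lags of these nodes in any order. For $d=u,v$, append the tested lag.

Passing to the differences on initial segments of these lists is an invertible triangular transformation. It preserves the conditioning space and multiplies each tested residual by a nonzero constant. Hence
$$\big|\operatorname{pcor}(Y_{u,t-j},Y_{v,t}\mid Y_S)\big|\longrightarrow\big|\operatorname{pcor}\big(\xi_{u,k_u},\xi_{v,k_v}\mid\xi_{d,l}:l<k_d,\ 1\le d\le p\big)\big|. \tag{6}$$
The attainable counts are exactly $0\le k_u,k_v\le2\tau$ and $0\le k_d\le2\tau+1$ for the other neurons. Define $Q^*_{uv}(\tau)$ as the minimum of the right side of (6) over these counts. It is symmetric in $u,v$ and does not involve $j$. There are finitely many sets $S$, so $Q\to Q^*$ for fixed $\tau$.

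The choice $k_u=k_v=0$, with all other counts equal to one, gives $\lim|P_{uv}|$. Thus $Q^*_{uv}(\tau)\le\lim|P_{uv}|$.

**Uniformity in the window.** The fraction of the variance of $Y_{v,t}$ left after regression on the entire series $Y_u$ is
$$\frac{\int|K|^2\big(W_{b,vv}-|W_{b,uv}|^2/W_{b,uu}\big)\,dm}{\int|K|^2W_{b,vv}\,dm}.$$
By dominated convergence it has a positive limit. It is therefore at least some $\eta>0$ for large $b$.

Fix $N\ge1$, and let $\tau\ge N$ and $j\le\tau$. For $0\le k<N$, the set
$$S_k=\{(u,t-j-1),\dots,(u,t-j-k)\}$$
lies in the search range. Let $e_k$ be the residual of $Y_{u,t-j}$ on $Y_{S_k}$, scaled to variance one.

By stationarity, the covariance matrix of $e_0,\dots,e_{N-1}$ does not depend on $j$ or $\tau$. Up to sign, $e_k$ is the standardized residual of a difference of order $k$ on differences of orders $0,\dots,k-1$. By the first step, this covariance matrix converges to that of the Gram–Schmidt orthonormalization of $\xi_{u,0},\dots,\xi_{u,N-1}$, which is the identity. Its norm is thus at most 2 for $b\ge b_0(N)$. It follows that
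$$\sum_{k<N}\operatorname{pcor}(Y_{u,t-j},Y_{v,t}\mid Y_{S_k})^2\le\frac1\eta\sum_{k<N}\operatorname{corr}(e_k,Y_{v,t})^2\le\frac2\eta.$$
Hence $Q(u,v;j,\tau)\le\sqrt{2/(\eta N)}$ for all $\tau\ge N$, $j\le\tau$ and $b\ge b_0(N)$.

The limit $Q^*$ obeys the same bound, and $N=\tau$ gives $Q^*_{uv}(\tau)\le C/\sqrt\tau$. Combining the bound for $\tau\ge N$ with convergence for $\tau<N$, and then letting $N\to\infty$, proves uniform convergence.

Finally, the values of $Q^*$ can accumulate only at zero, so $\gamma$ is at positive distance from them. For large $b$, CITS therefore keeps an edge exactly when $Q^*_{uv}(\tau)>\gamma$. This gives the remaining assertions. ∎

### A.2 Proof of Proposition 2

Put $h(z)=(b-(b-1)z)^{-1}$. With $L$ the lag operator,
$$X_1=b\,h(L)\epsilon_1,\qquad X_2=b\,h(L)\epsilon_2+cL\,h(L)X_1.$$
On the circle $|h|\le1$, and $h(e^{i\lambda/b})\to(1-i\lambda)^{-1}$. So $X/b$ satisfies Assumption 1 with
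$$\Omega_{11}=\frac1{1+\lambda^2},\qquad\Omega_{21}=\frac{c\,\Omega_{11}}{1-i\lambda},\qquad\Omega_{22}=\Omega_{11}(1+c^2\Omega_{11}).$$

For fixed counts $k_1,k_2$, the partial covariance in the limit (6) is a rational function of $c$. There are finitely many pairs of counts, so it suffices to show that none of these functions vanishes identically.

Let $\psi_k$ be the monic orthogonal polynomials of $d\nu=e^{-\lambda^2}(1+\lambda^2)^{-1}d\lambda$. At $c=0$ the two neurons are uncorrelated, and the two residuals have transfer functions $i^{k_d}\psi_{k_d}(\lambda)$. Residuals are orthogonal to the regressors, so changes in the regression coefficients do not affect their covariance to first order. The derivative of the partial covariance at $c=0$ therefore has modulus
$$\left|\int\frac{\psi_{k_1}\psi_{k_2}}{\lambda+i}\,d\nu\right|.$$
For $j\le k$, the polynomial $(\psi_j(\lambda)-\psi_j(-i))/(\lambda+i)$ is orthogonal to $\psi_k$. Hence
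$$\int\frac{\psi_j\psi_k}{\lambda+i}\,d\nu=\psi_j(-i)\int\frac{\psi_k}{\lambda+i}\,d\nu.$$
For $j=k$, the left side has strictly negative imaginary part, so the last integral is nonzero. Also $\psi_j(-i)\ne0$, since $\psi_j$ has only real zeros. Thus the derivative is nonzero. ∎

### A.3 Proof of Theorem 2 and of (4)

**Change of basis.** Rescale $Y$ so that its spectral measure is $g_bW\,d\mu_b$. Define
$$B_k=\varphi_k(L^{-1})Y_{t-n},\qquad0\le k\le n.$$
For each neuron $d$, the variables $B_{d,0},\dots,B_{d,n-1}$ span its $n$ lags. Modulo this span, $B_{d,n}$ is a nonzero multiple of $Y_{d,t}$. The window score can therefore be computed by regressing $B_{v,n}$ on the earlier $B$'s. Their covariances are
$$\operatorname{cov}(B_j,B_k)=\int\overline{\varphi_j}\,\varphi_k\,g_bW\,d\mu_b. \tag{7}$$

**Part (a).** Here $n\to\infty$. Write $R=R_\rho$. On the circle,
$$R(\zeta)=\rho\zeta+(1-\rho^2)\sum_{l\ge0}(-\rho)^l\zeta^{-l},$$
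where the second term is omitted if $\rho=1$. Lemma 2 gives, for fixed integers $j,k$,
$$M_{n+j,n+k}\longrightarrow\int R(\zeta)\zeta^{k-j}\,dm(\zeta). \tag{8}$$

Define a contraction $J_b:L^2(m)\to L^2(\mu_b)$ by $J_b\zeta^k=\varphi_{n+k}$ for $k\ge-n$, and $J_b\zeta^k=0$ otherwise. Then $J_b^*J_b\to I$ strongly. We claim that
$$\|fJ_bx-J_b((f\circ R)x)\|\to0 \tag{9}$$
for every continuous function $f$ on the circle and every $x\in L^2(m)$.

First take $f(z)=z$ and $x=\zeta^k$. Both vectors in (9) have norm at most one. By (8), $J_b^*(zJ_b\zeta^k)$ converges weakly to the unit vector $R\zeta^k$. The inner product of the two vectors therefore tends to one, which proves (9) in this case.

Linearity and density extend this to all $x$. Replacing $x$ by $R^{-1}x$ and multiplying by $z^{-1}$ gives the case $f(z)=z^{-1}$. Iteration gives all Laurent polynomials, and uniform approximation gives all continuous $f$. Applying (9) entrywise extends it to $f=W$ and vector-valued $x$.

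Next we remove $g_b$. By Lemma 1, these functions are uniformly bounded and converge to one uniformly away from $-1$. Let $0\le f\le1$ be continuous and equal to one near $-1$. By (9),
$$\limsup_b\|(g_b-1)J_bx\|\le C\limsup_b\|fJ_bx\|\le C\|(f\circ R)x\|.$$
The last norm tends to zero as the support of $f$ shrinks to $-1$, because $R=-1$ at only finitely many points. Thus $(g_b-1)J_bx\to0$.

On $L^2(m;\mathbb C^p)$, put
$$T_b=J_b^*\,g_bW\,J_b+(I-J_b^*J_b).$$
We have shown that $T_b$ converges strongly to the operator $T$ of multiplication by $W\circ R$. All these operators are bounded above and below by fixed positive multiples of $I$. The same holds for their compressions to any fixed set of coordinates. The identity
$$T_b^{-1}-T^{-1}=T_b^{-1}(T-T_b)T^{-1},$$
applied to the compressions, shows that their inverses also converge strongly.

Index the coordinates by a neuron and a power of $\zeta$. Compress to
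$$\{(v,0)\}\cup\{(d,k):d\in\mathcal N,\ k<0\},$$
where $\mathcal N$ is either the set of all neurons or that set without $u$. By (7), the compression of $T_b$ is the direct sum of an identity and the covariance matrix of the corresponding variables $B_{d,n+k}$, $k\ge-n$. The compression of $T$ is the covariance matrix of the corresponding variables $Z^\rho_{d,k}$.

In both cases, the residual variance of coordinate $(v,0)$ is the reciprocal of its diagonal entry in the inverse. The full and reduced residual variances therefore converge to those of $Z^\rho$, which are positive. This proves (a).

**Part (b).** Put $\varepsilon=\rho_{n-1}$. Then $\varepsilon^2\sim n/(2b^2)\to0$ and $\rho_n\le\sqrt2\,\varepsilon$.

Consider columns $0,\dots,n$ of $M-I$. By Lemma 2, the subdiagonal entries are at most $\rho_n$, the diagonal entries have modulus at most $\rho_n^2$, and the entries on the $l$th superdiagonal have modulus at most $\rho_n^l$. Summing these bounds gives, once $\rho_n\le1/2$,
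$$\|(z-1)f\|_{L^2(\mu_b)}\le4\rho_n\|f\|_{L^2(\mu_b)}\qquad\text{whenever }\deg f\le n. \tag{10}$$

Taylor's theorem and Lemma 1, applied separately to $|\omega|\le\pi/2$ and $|\omega|>\pi/2$, give
$$g_bW(z)=\Sigma+(z-1)\Delta+O\big(|z-1|^2+e^{-\pi^2b^2}\big).$$
By (10) and the Cauchy–Schwarz inequality, the block matrix (7) equals
$$I\otimes\Sigma+(M-I)_{0\le j,k\le n}\otimes\Delta+O(\varepsilon^2)$$
in operator norm, uniformly in $n$.

In particular, the whole matrix is $I\otimes\Sigma+O(\varepsilon)$. In row $n$ of $M$, the only nonzero entry before the diagonal is $M_{n,n-1}=\varepsilon$. The variance of $B_{v,n}$ explained by the past of the neurons in $\mathcal N$ is therefore
$$\varepsilon^2\,\Delta_{v\mathcal N}\,(\Sigma_{\mathcal N\mathcal N})^{-1}(\Delta_{v\mathcal N})^\top+O(\varepsilon^3).$$
By the partitioned inverse formula, removing $u$ lowers this by
$$\varepsilon^2\,(\Delta\Sigma^{-1})_{vu}^2\big/(\Sigma^{-1})_{uu}+O(\varepsilon^3).$$
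Dividing by the reduced residual variance, which is $\Sigma_{vv}+O(\varepsilon)$, proves (b).

**Proof of (4).** Both arguments give the same limits when $g_b$ is replaced by one. In that case $\kappa_k=\alpha_{k-1}$, since Verblunsky coefficients are partial autocorrelations. Identity (3) then shows that the ratio of the two scores is $e^{-(n+1)/(4b^2)}$. It also shows that the forward score has a positive limit in regime (a) and a positive leading constant in regime (b).

In either regime, the ratio $|\kappa_{n+1}|$ for the kernel (2) thus has the same limit as $e^{-(n+1)/(4b^2)}$. Every sequence $n_b$ has a subsequence in one of the two regimes. This proves (4). ∎

### A.4 Proof of Theorem 3

Write $Z=Z^\rho$ and $R=R_\rho$. The spectral densities of $X$ and $Z$ are bounded above and below by positive multiples of the identity. Each element of the closed linear span of either process therefore has a unique square-summable expansion in its variables. In particular, an infinite-order score from $u$ to $v$ vanishes exactly when the predictor of $v$ has no coefficients on $u$. Also, every subprocess is purely nondeterministic.

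**Part (a).** The matrix $W$ is block diagonal over the connected components of $G_R$. So is $W\circ R$, and hence $G_\rho$ has no edges between components.

Now let $U,V$ be any partition of the neurons into nonempty sets such that $G_\rho$ has no edge from $V$ to $U$. We show that $G_R$ has no edge between $U$ and $V$ in either direction.

The predictor of $Z_{U,t}$ uses only the past of $Z_U$. Thus the innovations of $Z_U$ at times $t>0$ are orthogonal to $Z_{V,0}$. By the Wold decomposition, the projection of $Z_{V,0}$ on the entire series $Z_U$ involves only times $t\le0$. The transfer function of this projection is $H\circ R$, where
$$H=W_{VU}(W_{UU})^{-1}$$
is a rational matrix function with no poles on the circle. So $H\circ R$ has no negative Fourier coefficients, and consequently no poles in the open unit disc.

The map $R$ takes every value off the unit circle, including $\infty$, somewhere in the open disc. Indeed, $R(-\rho)=\infty$, and this simple pole is the only pole in the disc. The image of the circle is a proper arc, so it has winding number zero around every finite $z_0$ off the circle. By the argument principle, $R-z_0$ has one zero in the disc.

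A pole of $H$ anywhere on the Riemann sphere would therefore give a pole of $H\circ R$ in the disc. Hence $H$ has no poles and is a constant matrix $H_0$.

It follows that $X_V-H_0X_U$ is uncorrelated with $X_U$ at all lags. The innovations of these two series are then $\epsilon_V-H_0\epsilon_U$ and $\epsilon_U$, and they are uncorrelated. Since $D$ is diagonal, this gives $H_0D_{UU}=0$, so $H_0=0$. Thus $X_U$ and $X_V$ are uncorrelated, and their predictors do not involve each other. There are no edges of $G_R$ between them.

Finally, let $U$ consist of a neuron $v$ and all its ancestors in $G_\rho$. No edge of $G_\rho$ enters $U$, so $U$ contains the whole connected component of $v$ in $G_R$. Since $v$ is arbitrary, each component is strongly connected in $G_\rho$.

**Part (b).** Rescale the neurons so that $D=I$. The set of stable weights is open. It is connected, because $A_j\mapsto a^jA_j$, for $0\le a\le1$, joins every stable point to zero through stable points.

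Each predictor coefficient of $Z$ is real analytic in the weights and in $\rho\in(0,1)$. Indeed, it is obtained by inverting a compression of multiplication by $W\circ R$, which is invertible and depends analytically on the parameters in operator norm. A nonzero analytic function on a connected open set vanishes only on a null set. It therefore suffices to find, for each $u,v$ in the same component, one parameter value at which $u$ enters the predictor of $v$.

Choose a path $v=d_0,d_1,\dots,d_\ell=u$, ignoring directions. For each link keep one lagged edge, with a small weight $c$, and set all other weights to zero. Let $h_i$ be the lag of the $i$th link, with a plus sign if $d_i\to d_{i-1}$ and a minus sign otherwise. Thus $h_i\ne0$.

Index the neurons by their positions on the path, and put
$$\Lambda=(W\circ R)^{-1}-I=A(R)^*A(R)-I.$$
This Hermitian matrix has diagonal entries $O(c^2)$. Above the diagonal its only nonzero entries are
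$$\Lambda_{i-1,i}=-cR^{h_i},\qquad \Lambda_{i-2,i}=c^2R^{h_{i-1}+h_i},$$
where the second occurs only if $d_{i-1}$ is a collider on the path.

For $f\in L^2(m)$, let $f^+$ be its part with positive powers of $\zeta$, and let $f^-=f-f^+$. Let the row vector $y$ be the transfer function of the prediction error of $Z_v$. Then $y^-=(1,0,\dots,0)$. The normal equations say that $x=y\,(W\circ R)$ has no positive powers. Since $y=x+x\Lambda$,
$$x=(1,0,\dots,0)-(x\Lambda)^-,\qquad y^+=(x\Lambda)^+.$$
Off the diagonal, $\Lambda_{ij}=O(c^{|i-j|})$. Solving by a Neumann series gives, for $i\ge1$,
$$x_i=-c^if_i^-+O(c^{i+1}),\qquad y_i=c^if_i^++O(c^{i+1}),$$
where $f_0=-1$ and
$$f_i=\begin{cases}f_{i-1}^-R^{h_i},&\text{if }d_{i-1}\text{ is not a collider},\\ -f_{i-1}^+R^{h_i},&\text{if }d_{i-1}\text{ is a collider}.\end{cases} \tag{11}$$
To verify the second case, note that $d_{i-2}$ is then not a collider, so $f_{i-1}=f_{i-2}^-R^{h_{i-1}}$. The two contributions to $f_i$ add up to
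$$f_{i-1}^-R^{h_i}-f_{i-2}^-R^{h_{i-1}+h_i}=-f_{i-1}^+R^{h_i}.$$

As $\rho\to0$, we have $R^h=1+h\rho(\zeta-\zeta^{-1})+O(\rho^2)$ uniformly on the circle. We claim that for each $i\ge1$ there are integers $a,a'\ge0$ and nonzero constants $\beta,\beta'$ such that, in $L^2(m)$,
$$f_i^-=\beta\rho^{a}\big(1+O(\rho)\big),\qquad f_i^+=\beta'\rho^{a'}\big(\zeta+O(\rho)\big).$$
The first expansion holds for $f_0$, which is all that the step $i=1$ uses. Assume the expansions at $i-1$.

In the first case of (11), $f_i^-$ has the same leading term as $f_{i-1}^-$, and
$$f_i^+=\big(f_{i-1}^-(R^{h_i}-1)\big)^+=\beta h_i\rho^{a+1}\big(\zeta+O(\rho)\big).$$
In the second case, $f_i^+$ has the same leading term as $-f_{i-1}^+$, and
$$f_i^-=-\big(f_{i-1}^+(R^{h_i}-1)\big)^-=\beta'h_i\rho^{a'+1}\big(1+O(\rho)\big).$$
This proves the claim. For small $\rho>0$, and then small $c\ne0$, the coefficient of $\zeta$ in $y_\ell$ is nonzero. Thus $u$ enters the predictor of $v$. ∎

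### A.5 Proof of Corollary 1

If $n/b^2\to\infty$, Theorem 2(a) applies with $\rho=1$. False scores tend to zero, and every true score has a positive limit. This proves sufficiency and the assertion about thresholds.

Otherwise, pass to a subsequence on which $n/b^2\to s<\infty$.

Suppose $s>0$. Some edge of $G_R$ joins $U$ to $V$, so Theorem 3(a) gives an edge of $G_\rho$ from $V$ to $U$. This edge is false and its score has a positive limit, while all scores are at most one.

Suppose $s=0$. By Theorem 2(b), all scores are $O(\sqrt n/b)$. It suffices to show that $(\Delta\Sigma^{-1})_{UV}\ne0$, since some false score then has exactly this order.

If this block vanished, then with $N=(\Delta\Sigma^{-1})_{UU}$ we would have $\Delta_{UU}=N\Sigma_{UU}$ and $\Delta_{UV}=N\Sigma_{UV}$. Eliminating $N$, transposing, and using the antisymmetry of $\Delta$ gives
$$\Delta_{VU}=\Sigma_{VU}(\Sigma_{UU})^{-1}\Delta_{UU}.$$
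On the other hand, $X_V-H(L)X_U$ is a filter of $\epsilon_V$ and is uncorrelated with $X_U$. Hence $H=W_{VU}(W_{UU})^{-1}$. Differentiating at $z=1$ yields
$$H'(1)=\big(\Delta_{VU}-\Sigma_{VU}(\Sigma_{UU})^{-1}\Delta_{UU}\big)(\Sigma_{UU})^{-1}=0,$$
contrary to the hypothesis. ∎
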